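# Approximation schemes for moldable task scheduling on Multi-Instance GPUs with reconfiguration times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multi-Instance GPU (MIG) can be split into isolated instances, which a driver creates and destroys one at a time. For makespan minimization with moldable tasks, Villarrubia, Costero, Igual and Olcoz proved approximation factors of 7/4 on the NVIDIA A30 and 2 on the A100/H100. These factors leave out reconfiguration times and require task times that do not increase with the instance size. We obtain a factor of $1+\varepsilon$, with reconfiguration times included and with arbitrary task times, for any fixed catalogue of hierarchically partitionable GPU models. For a fixed number of GPUs, the scheme is fully polynomial and linear in the number of tasks. For any number of GPUs, grouped into hosts with one driver each, it is a polynomial-time scheme, and it is efficient if the number of kinds of host is bounded. Under standard complexity assumptions, none of the three types of scheme can be improved. The results are theoretical, and the constants in the running times are large.

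## 1. Introduction

### 1.1. Context and motivation

MIG lets several tasks share a GPU without interfering with each other. The scheduler chooses an instance for each task and decides when to change the partition. Villarrubia et al. [1] formulated the resulting makespan problem and designed the algorithm FAR. Its factor is 7/4 on one A30, $2-1/(4g)$ on $g$ A30s, and 2 on one A100/H100.

Their measurements show that creating and destroying instances takes time, and that the driver serializes these operations. Their guarantees, however, treat the operations as free. The driver is an obstacle because it couples instances that share no hardware: moving an operation on one instance can delay another instance. This paper determines how well the problem can be approximated when that coupling is kept.

### 1.2. MIG concepts and restrictions

A *GPU model* is a rooted tree whose nodes are its *instances*. Two instances of a GPU *conflict* if they are equal or one is an ancestor of the other. Any set of pairwise non-conflicting instances may coexist.

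The A30 is a complete binary tree with instances of 4, 2 and 1 slices. In the A100/H100, the root of size 7 has children of sizes 4 and 3. The first has one child of size 3, which blocks the fourth slice and has two children of size 2. The second has children of sizes 2 and 1. Every instance of size 2 has two children of size 1.

Each instance has a *profile*, consisting of its model and its size. Throughout, we fix a finite *catalogue* of models, with at most $K$ instances per model and $\kappa$ profiles in total. Constants and exponents may depend on the catalogue.

### 1.3. Contributions

A PTAS computes a $(1+\varepsilon)$-approximation in polynomial time for each fixed $\varepsilon>0$. It is an EPTAS if the exponent does not depend on $\varepsilon$, and an FPTAS if the time is also polynomial in $1/\varepsilon$. For a fixed catalogue, our contributions are the following.

- We give an FPTAS for a fixed number of GPUs, an EPTAS for any number of GPUs in a bounded number of kinds of host, and a PTAS for arbitrary hosts. All three include reconfiguration times and need no monotonicity. They are described in Section 3.
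- For tasks that arrive over time and free reconfiguration, we lower the competitive ratios 7/2 and 4 of [1] to $2+\varepsilon$. This is covered in Section 4.
- We prove the two structural results behind the schemes. Some optimal schedule has a number of reconfigurations bounded in terms of the hardware alone. On any number of GPUs, some near-optimal schedule is organized in a bounded number of rounds. The proofs are in Section 5.
- We give matching hardness results, using only the A30, A100 and H100, in Section 6.

## 2. Scheduling problem

### 2.1. Reconfiguration times

We model creations and destructions explicitly, as Algorithms 1 and 3 of [1] do, and call them *operations*. A *session* consists of the creation of an instance, a sequence of tasks on it, and possibly its destruction. It occupies the instance from the start of the creation to the end of the destruction, or forever if there is no destruction. Initially no instance exists.

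A *host* is a set of GPUs whose operations are serialized by one driver. GPUs that reconfigure independently are modeled as separate hosts. Two hosts are of the same *kind* if they have equally many GPUs of each model.

### 2.2. Specification and notation

**Input:** A list of $g$ GPUs, divided into hosts of $q$ kinds, and $n$ tasks. For each profile $p$ we are given integer task times $t_i(p)>0$ and integer creation and destruction times $c_p,d_p\ge0$. We also index these times by instances or sessions. The input length is $|I|$.

**Goal:** Run every task in a session, without preemption, minimizing the last finish time of a task. The optimal makespan is $\omega^\star$.

**Constraints:**

1. The tasks of a session run one at a time, after its creation and before its destruction.
2. Sessions of conflicting instances do not overlap.
3. Of any two operations on a host, one ends no later than the other starts.

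We may delete sessions without tasks, and then destructions that end after the makespan. All operations then lie between time 0 and the makespan.

We list the operations of each host chronologically. Among simultaneous operations of length zero, destructions come first. Thus, if two sessions conflict, the destruction of the earlier one is listed before the creation of the later one. In particular, the creations and destructions of an instance alternate.

These lists, without their times, form the *skeleton* of the schedule. Given a skeleton and the total task time $L_s$ of each session $s$, start everything as early as possible, and let $\Phi(L)$ be the time at which everything has ended. This is the length of a longest path in an acyclic graph in which each $L_s$ labels one arc. Hence
$$\Phi(L')\le\Phi(L)+\sum_s(L'_s-L_s)^+. \tag{1}$$
It also follows that the optimum is attained and is an integer.

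**Theorem 1.** *Fix a catalogue. For every $\varepsilon\in(0,1)$, a schedule of makespan at most $(1+\varepsilon)\,\omega^\star$ can be computed deterministically:*

*(a) with $n\,(1/\varepsilon)^{O(1)}$ arithmetic operations, up to a constant factor, if $g$ is fixed;*

*(b) in time $f(1/\varepsilon,q)\,|I|^{O(1)}$, for any $g$;*

*(c) in time $|I|^{f(1/\varepsilon)}$, for any $g$ and $q$.*

*Here $f$ denotes a computable function.*

Part (b) is an EPTAS when all GPUs share one driver, when each has its own, and whenever hosts have bounded size.

### 2.3. Related work

Without reconfiguration times, a fixed number of GPUs is a case of scheduling with alternative processor sets. The schemes of Chen and Miranda [2] and Jansen and Porkolab [3] therefore apply. In that case, the tree structure also gives an FPTAS by a routine extension of the dynamic program of Horowitz and Sahni [4]. What is new in part (a) is the treatment of the driver.

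For many machines, the closest results are the EPTAS of Jansen and Maack for few machine types [5] and the framework of Kones and Levin [6], in which machine types can be chosen. Casey et al. [7] give a PTAS for splittable jobs on configurable machines, when the configurations are bounded in number and size. In these models a machine keeps one type or configuration.

Recent bounds for contiguous moldable jobs [8] assume monotonicity and have no partition restrictions. In scheduling with a common server [9], operations belong to individual jobs, whereas here the scheduler chooses which operations to perform. Dynamic MIG repartitioning has also been studied experimentally with reinforcement learning [10]. We know of no earlier approximation guarantee for the problem of [1] that includes its reconfiguration times.

We use dual approximation [11], a task program modeled on that of [5], and the rounding of Shmoys and Tardos [12]. Random offsets and the search for an empty range of sizes are standard devices. We also use two published theorems.

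- **Integer programming** [13, 14]. A mixed integer linear program with $P$ integer variables can be solved in time $P^{O(P)}$ times a polynomial in its length.
- **Steinitz lemma** [15]. If vectors in $\mathbb R^M$ sum to zero and have norm at most 1, in any norm, they can be ordered so that every partial sum has norm at most $M$. The proof finds the order in polynomial time by linear programming.

## 3. The approximation schemes

We assume that $1/\varepsilon\ge7$ is an integer and obtain factors $1+O(\varepsilon)$. Rescaling $\varepsilon$ then gives Theorem 1. Section 3.1 treats a fixed number of GPUs. Sections 3.2–3.4 give the three phases of the general scheme.

### 3.1. A fixed number of GPUs

Let $K_0$ be the total number of instances. We enumerate the constantly many nonempty skeletons with fewer than $(96K_0+5)^{K_0}$ operations per host.

Consider a skeleton with $S$ sessions. Put $w_i=\min_s t_i(s)$ and $w(Q)=\sum_{i\in Q}w_i$. Task $i$ is *allowed* in session $s$ if $t_i(s)\le Sw_i/\varepsilon$.

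At level 0 each task forms a group, for which we store all allowed assignments. At level $h\ge1$ we join the groups in pairs, passing on an unpaired group unchanged. For a joined group $Q$, we combine the stored assignments of its two parts in all ways. We then keep one assignment for each occupied cell of a grid of side $\varepsilon w(Q)/(Sh)^2$ in the space of load vectors $L$. When one group remains, we evaluate $\Phi$ on its assignments. The best schedule over all skeletons is returned.

Every load of $Q$ is at most $Sw(Q)/\varepsilon$, so at most $(S^3h^2/\varepsilon^2+1)^S$ assignments are kept. Level $h$ has $O(n/2^h)$ groups. Since $\sum_h h^{4S}2^{-h}$ converges, the work is $O(n\,\varepsilon^{-4S})$ operations, on numbers of polynomial length.

### 3.2. Phase 1: Generating clocks and plans

Given an integer target $T$, the general scheme either returns a schedule of makespan at most $(1+11\varepsilon)T$ or rejects $T$. Scale time so that $T=1$.

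For $\delta\le 1$ with $1/\delta$ an integer, define
$$N=\frac{(8/\varepsilon+5)^K}{\delta},\qquad R=\frac{2N}{\varepsilon},\qquad D=2N+R+1,$$
$$\gamma=\frac{\varepsilon\delta}{D},\qquad M=\frac2\gamma,\qquad \eta=\frac{\varepsilon}{M},\qquad \delta'=\frac{\varepsilon^2\gamma}{8\kappa N}.$$
Starting from $\delta=1$, replace $\delta$ by $\delta'$ as long as $(\delta',\delta]$ contains some $c_p$ or $d_p$. This happens at most $2\kappa$ times, so all parameters and their inverses are polynomial in $1/\varepsilon$. Every operation is now *big* (longer than $\delta$) or *small* (at most $\delta'$).

Each host will work in $M$ consecutive rounds.

- A *clock* is a vector $\lambda$ of $M$ round lengths. They are nonnegative multiples of $\eta$ with sum at most $1+7\varepsilon\le2$.
- A *plan* for a GPU is a set of sessions $(v,j,j')$ with at most $N$ operations in total. Instance $v$ is created in round $j\ge1$ and destroyed in round $j'$, where $j+2\le j'\le M+1$. The value $j'=M+1$ means that it is not destroyed. Sessions of conflicting instances have disjoint ranges $[j,j']$.
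- The vector $a(\pi)\in\mathbb R^M$ gives the total duration of the operations of plan $\pi$ in each round.
- Under clock $\lambda$, session $(v,j,j')$ has *capacity* $\sum_{j<k<j'}\lambda_k$.

A *layout* chooses a clock for each host and a plan for each GPU. The *overload* of a host is $\sum_j\big(\sum_\pi a_j(\pi)-\lambda_j\big)^+$, where $\pi$ ranges over the plans of its GPUs. The layout is *exact* if all overloads are zero. There are $2^{\mathrm{poly}(1/\varepsilon)}$ clocks and plans.

### 3.3. Phase 2: Selecting a layout

**Task constraints.** Let $b_{p,C}$ be the number of sessions of profile $p$ and capacity $C$ in a layout. Task $i$ is *short* on $p$ if $t_i(p)\le\eta$. Otherwise it is *long* on $p$, and we round its time down to a multiple of $\eta^2/2$. The rounded time is at least $\eta$.

A *filling* of $(p,C)$ is a multiset of *places*, whose lengths are multiples of $\eta^2/2$, are at least $\eta$, and sum to at most $C$. The rest of $C$ is its *free space*. A filling has at most $2/\eta$ places.

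The program $\mathcal P(b)$ has a nonnegative integer variable for each filling, counting its copies. It also has real variables $u_{ip}\ge0$, with $u_{ip}=0$ if $t_i(p)>1$. It requires that:

- exactly $b_{p,C}$ fillings of $(p,C)$ are chosen;
- $\sum_pu_{ip}=1$ for every task $i$;
- for each $p$ and rounded time $\bar t$, the sum of $u_{ip}$ over long tasks of rounded time $\bar t$ is at most the number of chosen places of length $\bar t$ on $p$;
- for each $p$, the sum of $t_i(p)u_{ip}$ over short tasks is at most the total free space on $p$.

If the tasks can be assigned to the sessions within their capacities, then $\mathcal P(b)$ is feasible.

**Arbitrary hosts.** For each host, enumerate its clock and the number of its GPUs that follow each plan. Keep the choices with overload zero. A dynamic program over the hosts then finds every vector $b$ of an exact layout, together with one such layout. These vectors have at most $\kappa(2/\eta+1)$ entries, each at most $Ng$. We solve $\mathcal P(b)$ for each of them and reject if none is feasible. This takes time $|I|^{f(1/\varepsilon)}$.

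**Few kinds of host.** Call a plan *heavy* if it contains a big operation, and *light* otherwise. A *template* $\theta$ consists of a kind of host, a clock, and a multiset of at most $2/\delta$ heavy plans for distinct GPUs of such a host. Let $g_{\theta\mu}$ be the number of remaining GPUs of model $\mu$. Let $\lambda^\theta$ be the clock minus the vectors $a(\pi)$ of the heavy plans.

We use nonnegative integers $y_\theta$ for the number of hosts with template $\theta$, and $x_{\theta\pi}$ for the number of their GPUs with light plan $\pi$. For each kind, the $y_\theta$ must sum to the number of hosts of that kind. In addition,
$$\sum_{\pi\text{ of model }\mu}x_{\theta\pi}=g_{\theta\mu}\,y_\theta,\qquad \sum_\pi x_{\theta\pi}\,a(\pi)\le y_\theta\,\lambda^\theta. \tag{2}$$
Every exact layout satisfies these constraints, since each of its hosts has at most $2/\delta$ big operations. The vector $b$ is linear in $(x,y)$, so we solve these constraints together with $\mathcal P(b)$, and reject if they are infeasible. There are $q\,2^{\mathrm{poly}(1/\varepsilon)}$ integer variables, so the time is $f(1/\varepsilon,q)|I|^{O(1)}$.

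It remains to distribute the light plans among the hosts. Fix $\theta$ and $\mu$ with $g_{\theta\mu}y_\theta>0$. The selected vectors $a(\pi)$ have $\ell_1$-norm at most $N\delta'$. Subtract their mean, order them by the Steinitz lemma, and cut the sequence into $y_\theta$ consecutive groups of size $g_{\theta\mu}$. Give one group to each host.

Partial sums of the centered vectors have norm at most $2MN\delta'$. The sum of each group is therefore within $4MN\delta'$ of the average group sum. By (2), and since there are at most $\kappa$ models, every host has overload at most $4\kappa MN\delta'=\varepsilon^2\le\varepsilon$.

### 3.4. Phase 3: Placing the tasks

We now have a layout with overloads at most $\varepsilon$ and a solution of $\mathcal P(b)$. Give each session one of the fillings chosen for its profile and capacity.

Every positive $u_{ip}$ belongs to a class $(p,\bar t)$ or $(p,\text{short})$. Following [12], sort each class by non-increasing task time and pour its fractions into consecutive buckets of mass 1. The last bucket may be incomplete. This is a fractional matching of tasks to buckets that covers every task, so its support contains an integral matching that covers every task.

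A class $(p,\bar t)$ receives at most the ceiling of its mass, so its tasks fit in its places. Undoing the rounding adds at most $(2/\eta)(\eta^2/2)=\eta$ to a session.

In a class $(p,\text{short})$, the task of the first bucket has time at most $\eta$. The task of any other bucket is no longer than the weighted average of the preceding bucket. The class therefore exceeds the free space on $p$ by at most $\eta$. Go through the sessions of profile $p$, adding short tasks to each until its free space is reached or exceeded. Put the remainder, of total time at most $\eta$, in the last one. Such a session exists whenever the class is nonempty, because its free space is then positive.

Every session now exceeds its capacity by at most $3\eta$. Lengthen each overloaded round until its operations fit, and then lengthen every round by $3\eta$. Execute the operations of each round sequentially. Run the tasks of $(v,j,j')$ in the rounds strictly between $j$ and $j'$. They fit because there is at least one such round. The schedule is feasible, and its makespan is at most
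$$1+7\varepsilon+\varepsilon+3\eta M=1+11\varepsilon. \tag{3}$$

## 4. Multi-batch

Suppose that tasks arrive over time and reveal their times on arrival. Whenever the system is free, we schedule all waiting tasks as one batch. Shmoys, Wein and Williamson [16] showed that this turns an offline factor $\rho$ into a competitive ratio $2\rho$. With free reconfiguration, the setting of the ratios in [1], Theorem 1 therefore gives $2+\varepsilon$ on any number of GPUs.

With reconfiguration times, consider the variant in which both the algorithm and the optimum must also destroy all instances within the makespan. Theorem 1 holds for this variant. We allow only skeletons and plans that destroy every session, and the transformations of Section 5 preserve this property. The last task arrives by the optimal makespan, and at most two batches run after its arrival. Each takes at most $1+\varepsilon$ times the optimal makespan. After rescaling $\varepsilon$, the competitive ratio for this variant is at most $3+\varepsilon$.

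## 5. Approximation factor

We must show that the schemes search among enough schedules. Both proofs use one exchange argument, which merges sessions and uses the time saved to make the remaining operations movable.

### 5.1. Merging sessions

**Lemma 2.** *Let $\rho\ge1$ be an integer and $F=8\rho+5$. Consider a feasible schedule and a set of GPUs on one host, with at most $k$ instances in total. Take $F^k$ consecutive operations in the list of operations of these GPUs. They contain a run of consecutive operations, spanning an interval $[\alpha,\beta]$, such that every instance that occurs in the run is both created and destroyed in it. Call these instances active. The schedule can be rearranged within $[\alpha,\beta]$ so that:*

*(i) tasks keep their instances, and operations outside the run keep their times;*

*(ii) for each active instance, its operations in the run are replaced by at most three new creations and three new destructions, with a net saving of at least $4\rho-2$ of each;*

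*(iii) each new operation of duration $x$ has a window of length $\rho x$ in $[\alpha,\beta]$, and Constraints 1 and 2 hold wherever the new operations are placed in their windows.*

*Proof.* A word of length at least $F^k$ on at most $k$ letters contains $F$ consecutive nonempty pieces with the same set of letters. To see this, cut it into $F$ pieces of length at least $F^{k-1}$. Either they all have the same letters, which is always so for $k=1$, or one has at most $k-1$ letters and induction applies.

Apply this to the instances of the given operations, and let the run consist of the $F$ pieces. A session is *inner* if both its operations are in the run. It is *entering* if only its destruction is, and *leaving* if only its creation is.

The operations of an instance alternate. Each active instance therefore has at least $2\rho$ inner sessions within the first $4\rho+2$ pieces, and at least $2\rho$ within the last $4\rho+2$.

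A session with no operation in the run either avoids $(\alpha,\beta)$ or covers it. In the second case it conflicts with no active instance. Such sessions do not restrict the rearrangement. By the order of the list, no two entering sessions conflict, and neither do two leaving sessions.

The active instances form a forest under the ancestor relation, and we treat each of its trees separately. Take an operation of the root in the middle piece. Let $\zeta$ be its start if it is a creation, and its end otherwise. Then $\zeta$ is an endpoint of a session of the root, so no session in the tree has $\zeta$ in its interior. Every instance of the tree has at least $2\rho$ inner sessions on each side of $\zeta$. In particular $\alpha<\zeta<\beta$, entering sessions lie before $\zeta$, and leaving sessions lie after it.

Consider $[\alpha,\zeta]$. Let $W_v$ be the total task time of the inner sessions of $v$ on this side. A root-to-leaf path $P$ of the tree has at most one entering session. Let $\alpha+e_P$ be the start of its destruction, with $e_P=0$ if there is none. Sessions on $P$ do not overlap, so
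$$e_P+\sum_{v\in P}\big(W_v+2\rho(c_v+d_v)\big)\le\zeta-\alpha. \tag{4}$$

Replace these inner sessions of $v$ by one block. It consists of a creation window of length $\rho c_v$, their tasks, and a destruction window of length $\rho d_v$. The block of the root ends at $\zeta$, and every other block ends where the block of its parent begins. An entering session of $v$ keeps its tasks. Its destruction gets a window of length $\rho d_v$ that begins at its old start.

By (4), no block on $P$ begins before $\alpha+e_P+\rho\sum_{v\in P}(c_v+d_v)$. Thus the blocks on $P$ lie in $[\alpha,\zeta]$ and overlap neither each other nor the entering session with its window. Any two conflicting instances lie on a common path, so Constraints 1 and 2 hold.

Treat $[\zeta,\beta]$ in the same way with time reversed, with leaving sessions in the role of entering ones. For each active instance, at least $4\rho$ inner sessions have become two. Its new operations are the four of these two sessions, at most one entering destruction, and at most one leaving creation. ∎

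### 5.2. Factor for a fixed number of GPUs

**Lemma 3.** *If there are $K_0$ instances in total, some optimal schedule has fewer than $(96K_0+5)^{K_0}$ operations on each host.*

*Proof.* Take an optimal schedule with the fewest sessions, and suppose that a host violates the bound. Apply Lemma 2 to all its GPUs with $\rho=12K_0$. There are at most $6K_0$ new operations. Every other operation of the host ends by $\alpha$ or starts at $\beta$ or later.

Place the new operations in their windows in order of non-decreasing duration. Those of duration zero do not obstruct each other. An operation of duration $x>0$ has an interval of possible starts of length $(12K_0-1)x$. Each operation already placed excludes an interval of length at most $2x$, for a total of at most $(12K_0-2)x$. Hence a start satisfying Constraint 3 exists.

The resulting schedule is feasible and has fewer sessions. It is still optimal because $\beta\le\omega^\star$. This is a contradiction. ∎

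*Proof of Theorem 1(a).* Section 3.1 enumerates the skeleton of the schedule in Lemma 3. Let $L^\star$ be the loads of that schedule. Then $\Phi(L^\star)\le\omega^\star$ and
$$\sum_iw_i\le\sum_sL^\star_s\le S\omega^\star.$$
Move every task that is in a disallowed session to a session where its time is $w_i$. The total load added is at most $(\varepsilon/S)\sum_sL_s^\star\le\varepsilon\omega^\star$.

By induction on $h$, every allowed assignment of a group $Q$ at level $h$ is approximated by a stored one, with error at most $\varepsilon w(Q)S^{-2}\sum_{j\le h}j^{-2}$ in each coordinate. At the last level, the sum of these errors is at most $2\varepsilon\sum_iw_i/S\le2\varepsilon\omega^\star$. By (1), the returned makespan is at most $(1+3\varepsilon)\omega^\star$. ∎

### 5.3. Factor for any number of GPUs

**Lemma 4.** *If $\omega^\star\le1$, there is an exact layout whose sessions can hold all tasks within their capacities.*

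*Proof.* We transform an optimal schedule one host at a time. Let the host have $m$ big operations, of total duration $\Delta$. Then $m+1\le1/\delta$.

**Step 1: few operations per GPU.** Shrink every small operation to the instant at which it starts, and call its true duration its *weight*. This gives a feasible schedule for the input in which small operations take no time. The total weight is at most 1. The big operations divide the list of small ones into $m+1$ *gaps*.

While a GPU has $(8/\varepsilon+5)^K$ operations in one gap, apply Lemma 2 to them with $\rho=1/\varepsilon$. Each active instance is created and destroyed in the run, so both its operations are small. The new operations thus have length zero and lie in the same gap, and Constraint 3 still holds. The process ends because sessions disappear. Afterwards, each GPU has at most $(m+1)(8/\varepsilon+5)^K\le N$ operations, including its big ones.

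In each application, the weight of the new operations is at most $3/(4\rho-2)\le\varepsilon$ times the net decrease in total weight. Hence all new operations together have weight at most $\varepsilon$.

Call the other small operations *old*. They did not overlap in the original schedule. Those located in a time interval of length $y$ therefore have weight at most $y+\delta'$.

**Step 2: assigning rounds.** Append to the list a dummy big operation, numbered $m+1$, of duration zero at time 1. For an operation $o$, let $\varphi(o)$ be its start time minus the total duration of the big operations that precede it. This value is non-decreasing along the list.

For each GPU $G$, choose $U_G$ independently and uniformly from $\{0,\dots,R-1\}$. The $\ell$-th big operation $o$ receives round
$$j(o)=\lfloor\varphi(o)/\gamma\rfloor+\ell D.$$
A small operation $o$ that is preceded by $\ell$ big ones, and is the $k$-th operation of its GPU $G$, receives round
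$$j(o)=\lfloor\varphi(o)/\gamma\rfloor+\ell D+2k+U_G.$$
Note that $2\le2k+U_G\le D-2$. Suppose that $o$ precedes $o'$, and that they are on the same GPU or one of them is big. Then
$$j(o')-j(o)\ge\lfloor\varphi(o')/\gamma\rfloor-\lfloor\varphi(o)/\gamma\rfloor+2. \tag{5}$$

The last round used is the round $J$ of the dummy operation. It satisfies
$$J\gamma\le1-\Delta+(m+1)D\gamma\le1-\Delta+\varepsilon,$$
so $J\le M$. By (5), the sessions of each GPU form a plan.

**Step 3: the clock.** Let $X_j$ be the weight of the old operations in round $j$. Let $Y_j$ be the true total duration of its big and new operations. Set
$$\lambda_j=\gamma+Y_j+(X_j-\gamma)^+\quad\text{for }j\le J,$$
and $\lambda_j=0$ for $j>J$. No round is overloaded.

Consider a session with creation $o$ and destruction $o'$, taking the dummy operation as $o'$ if there is no destruction. In the schedule of Step 1, the time available for its tasks is $\varphi(o')-\varphi(o)$ plus the durations of the big operations strictly between $o$ and $o'$. By (5), at least $(\varphi(o')-\varphi(o))/\gamma$ rounds lie strictly between $j(o)$ and $j(o')$, and they include the rounds of those big operations. So the capacity of the session suffices.

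**Step 4: the total length.** The rounds of big operations do not depend on the offsets $U_G$, and they separate the rounds of different gaps. Hence only operations of one gap can receive a given round $j$. For these, $\lfloor\varphi/\gamma\rfloor$ must be one of $D-3$ consecutive integers.

The old operations that can receive round $j$ thus have weight at most $(D-3)\gamma+\delta'\le(2N+R)\gamma$. Each receives it with probability at most $1/R$, so
$$\mathbb E X_j\le(1+\varepsilon)\gamma.$$
The contributions of different GPUs to $X_j$ are independent and lie in $[0,N\delta']$. Therefore
$$\operatorname{Var}X_j\le N\delta'\,\mathbb EX_j\le\varepsilon^2\gamma^2,$$
and
$$\mathbb E(X_j-\gamma)^+\le\varepsilon\gamma+\mathbb E|X_j-\mathbb EX_j|\le2\varepsilon\gamma.$$
For some choice of the offsets, $\sum_j(X_j-\gamma)^+\le2\varepsilon\gamma M=4\varepsilon$. For that choice,
$$\sum_j\lambda_j\le(1-\Delta+\varepsilon)+(\Delta+\varepsilon)+4\varepsilon=1+6\varepsilon.$$
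Rounding each $\lambda_j$ up to a multiple of $\eta$ adds at most $\varepsilon$ and gives a clock. ∎

*Proof of Theorem 1(b) and (c).* By Lemma 4, neither version of Phase 2 rejects a target $T\ge\omega^\star$. The optimum is a positive integer, at most $3n$ times the largest input time. Binary search therefore finds, in polynomially many steps, an accepted integer $T$ such that $T-1$ is zero or rejected. Then $T\le\omega^\star$, and (3) gives a makespan of at most $(1+11\varepsilon)\omega^\star$. The running times are those of Section 3.3. Randomness is used only in the existence proof of Lemma 4. ∎

## 6. Lower bounds

**Theorem 5.** *The following hold for the catalogue $\{\mathrm{A30},\mathrm{A100},\mathrm{H100}\}$, even if task times do not increase with the instance size within each model.*

*(a) The problem is NP-hard on one GPU.*

*(b) For variable $g$ and $q=1$, there is no FPTAS unless $\mathrm P=\mathrm{NP}$.*

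*(c) For arbitrary hosts, there is no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$.*

*Proof of (a) and (b).* Use a single model, with free reconfiguration. Given positive integers $s_i$, let task $i$ take time $s_i$ on sizes at least 2 for the A30, or at least 3 for the A100/H100. On smaller sizes it takes $1+\sum_j s_j$. Each GPU can hold two of the useful instances at once, and no more. The problem is thus makespan minimization on $2g$ identical machines. This is NP-hard for $g=1$ and strongly NP-hard for variable $g$ [17]. An odd number of machines is handled by adding a machine and a task that fills it.

*Proof of (c).* In Unary Bin Packing, items of sizes $s_h$, written in unary, must be packed into $k$ bins of capacity $B$. The problem is W[1]-hard with parameter $k$ [18]. By adding unit items, we may assume that $\sum_hs_h=kB$. Put
$$Z=k(2k+3),\qquad T=2Z+1,\qquad \tau_j=j(k+1)+(k-j)(k+2)\quad(1\le j\le k).$$

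For item $h$, take a host with $k$ A100s, $k$ H100s and $s_h$ A30s. Creating a whole A100 takes $k+1$, and creating a whole H100 takes $k+2$. Creating or destroying a whole A30 takes zero time, as does creating a half of an A30. The tasks are:

- for each A100, a task of time $Z+1$ on a whole A100, and likewise for each H100;
- for each $j$, $B$ *heads* of time $\tau_j$ on a whole A30;
- for each $j$, $2B$ *tails* of time $T-\tau_j$ on a half or a whole A30.

All other task and operation times are $T+1$. We claim that the items can be packed if and only if $\omega^\star\le T$.

Suppose that a packing exists and puts item $h$ in bin $j$. Its host creates $j$ whole A100s and $k-j$ whole H100s, and then the remaining ones, without pause. These creations end at time $Z$, so their tasks end by $T$. Each A30 of the host runs a head of index $j$, splits at time $\tau_j$, and runs two tails of index $j$. The split is allowed because $\tau_j$ is a boundary between two creations. Every bin is full, so all tasks are run.

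Conversely, take a schedule of makespan at most $T$. Since $Z+1>T/2$, each A100 and H100 runs exactly one task, and its creation ends by time $Z$. On every host these creations have total duration $Z$, so they tile $[0,Z]$.

Every tail is longer than $T/2$, and there are as many tails as A30 halves. Hence each half runs exactly one tail, on an instance of size 2. Summed over all halves, heads and tails take time $2kBT$, so no half is idle during $[0,T]$. An instance of size 2 cannot be destroyed in time, so a tail is the last task on its half. A tail of index $j$ therefore starts at $\tau_j$, just as a head ends, and its instance is created at that instant.

By Constraint 3, $\tau_j$ is then a boundary of the tiling on that host. Boundaries are at least $k+1$ apart, while any two values $\tau_j$ differ by less than $k$. So all tails on host $h$ have the same index $j$, and we put item $h$ in bin $j$. There are $2B$ tails of each index, so every bin has load $B$. This proves the claim.

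Since $\omega^\star$ is an integer, a factor of $1+1/(T+1)$ decides whether $\omega^\star\le T$. As $T=O(k^2)$, an EPTAS would solve Unary Bin Packing in time $f(k)|I|^{O(1)}$. ∎

## 7. Conclusions

For any fixed catalogue of hierarchical GPU models, the factors 7/4 and 2 can be replaced by $1+\varepsilon$, with serialized reconfiguration included and with arbitrary task times. The best possible type of scheme depends on the platform. It is an FPTAS for a fixed number of GPUs, an EPTAS for a bounded number of kinds of host, and a PTAS in general.

The schemes are not practical replacements for FAR. In particular, the exponent of $1/\varepsilon$ in Theorem 1(a) inherits the very large bound of Lemma 3. Finding the true number of reconfigurations that an optimal schedule needs on the A30 and the A100/H100 remains open.

## References

[1] J. Villarrubia, L. Costero, F. D. Igual, K. Olcoz, Leveraging Multi-Instance GPUs through moldable task scheduling, J. Parallel Distrib. Comput. 204 (2025) 105128.

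[2] J. Chen, A. Miranda, A polynomial time approximation scheme for general multiprocessor job scheduling, SIAM J. Comput. 31 (2001) 1–17.

[3] K. Jansen, L. Porkolab, General multiprocessor task scheduling: approximate solutions in linear time, SIAM J. Comput. 35 (2005) 519–530.

[4] E. Horowitz, S. Sahni, Exact and approximate algorithms for scheduling nonidentical processors, J. ACM 23 (1976) 317–327.

[5] K. Jansen, M. Maack, An EPTAS for scheduling on unrelated machines of few different types, arXiv:1701.03263.

[6] I. Kones, A. Levin, A unified framework for designing EPTAS's for load balancing on parallel machines, arXiv:1802.09828.

[7] M. Casey, R. Rajaraman, D. Stalfa, C. Tan, Scheduling splittable jobs on configurable machines, arXiv:2312.05416.

[8] B. Edler, K. Jansen, F. Ohnesorge, Contiguous monotone moldable job scheduling, arXiv:2611.32688.

[9] K. Hasani, F. Werner, Parallel machine scheduling with a single server and loading-unloading operations, arXiv:2608.12087.

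[10] E. Lipe, N. Karia, C. Espenshade, C. Stein, A. Tantawi, O. Tardieu, Energy efficient scheduling of AI/ML workloads on Multi Instance GPUs with dynamic repartitioning, arXiv:2606.25082.

[11] D. S. Hochbaum, D. B. Shmoys, Using dual approximation algorithms for scheduling problems: theoretical and practical results, J. ACM 34 (1987) 144–162.

[12] D. B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Program. 62 (1993) 461–474.

[13] H. W. Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983) 538–548.

[14] R. Kannan, Minkowski's convex body theorem and integer programming, Math. Oper. Res. 12 (1987) 415–440.

[15] V. S. Grinberg, S. V. Sevast'yanov, Value of the Steinitz constant, Funct. Anal. Appl. 14 (1980) 125–126.

[16] D. B. Shmoys, J. Wein, D. P. Williamson, Scheduling parallel machines on-line, SIAM J. Comput. 24 (1995) 1313–1331.

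[17] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[18] K. Jansen, S. Kratsch, D. Marx, I. Schlotter, Bin packing with fixed number of bins revisited, J. Comput. Syst. Sci. 79 (2013) 39–49.
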